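# Short proofs for approximate Walrasian equilibria with a fixed number of agents

Claude

*Autonomous unpublished manuscript*

Echenique and Wierman state that, in an exchange economy with a fixed number of agents and well-behaved concave utilities, a Walrasian ε-equilibrium can be found in time polynomial in the number of goods and in 1/ε. We prove this theorem, as stated, in one paragraph. The proof uses the fact that their definition leaves the scale of prices free. We then fix prices at the scale their algorithm uses and give a second short proof, which assumes exact concave maximization, as they do, and moves each endowment by at most an ε fraction of total supply. At that scale, and with unchanged endowments, we show that no deterministic algorithm limited to utility values, gradients and exact welfare maximization meets their time bound.

## 1. INTRODUCTION

Computing a Walrasian equilibrium is hard in general [Chen et al. 2009], but several positive results are known when there are few agents. [Deng et al. 2002] treat linear utilities, [Devanur and Kannan 2008] treat separable piecewise linear utilities, and [Alaei et al. 2017] treat matching markets. [Garg et al. 2022] give an approximation scheme for constrained piecewise linear concave utilities in Fisher markets and, with restrictions, in exchange markets.

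Our subject is the theorem of [Echenique and Wierman 2012], which allows general concave utilities. Their argument follows [Negishi 1960]. It subdivides the simplex of welfare weights, solves a welfare problem at each vertex, and applies Sperner's lemma to the resulting transfers. The mesh comes from their Lemma 3.2, which asserts that transfers are Lipschitz in the weights.

That lemma is false: its proof bounds the size of the transfers but not their variation. Take one good and two agents, each with $u_i(x)=x$ and endowment $1/2$. As agent 1's weight crosses $1/2$, her transfer jumps from $-1/4$ to $1/4$. A new proof therefore needs a different route.

Our main result (Theorem 2.1) is their theorem, with the same notion of equilibrium, weaker assumptions and a better running time. The proof needs no subdivision, fixed point theorem or optimization. It is so short because the definition measures budget errors in absolute terms and does not normalize prices.

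It is natural to ask what survives when prices cannot be rescaled. Theorem 4.1 reaches the same conclusion with prices on Negishi's scale, after a small change in endowments, by solving one concave program at each point of a grid. Proposition 5.1 shows that the operations used by Echenique and Wierman cannot reach it, within their time bound, with the endowments unchanged.

Several ideas in these two further results are borrowed. Searching over utility levels appears in [Alaei et al. 2017] and, with a grid, in [Garg et al. 2022], which is the work closest to Section 4. The participation rates in our program are the fuzzy coalitions of [Aubin 1979]. Extracting prices from the failure of such coalitions to block goes back to [Debreu and Scarf 1963]. Section 5 builds utilities from finitely many tangent planes, as in [Afriat 1967], and smooths them, as in [Chiappori and Rochet 1987].

## 2. MAIN RESULT

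We first fix the model and the notion of approximation.

### 2.1. Basic notation

We write $\mathbf R^l_+$ and $\mathbf R^l_{++}$ for the nonnegative and the strictly positive vectors, $e_s$ for the $s$th unit vector, and $Du$ for the gradient of $u$. Let $\Delta=\{\lambda\in\mathbf R^n_+:\sum_i\lambda_i=1\}$. Inequalities and absolute values of vectors are taken coordinatewise. Algorithms use exact real arithmetic and may evaluate utilities and their gradients.

### 2.2. Exchange economies

There are $n$ agents and $l$ goods. Agent $i$ has an endowment $\omega_i\in\mathbf R^l_+$ and a utility $u_i:\mathbf R^l_+\to\mathbf R$. Total supply is $\omega=\sum_i\omega_i$, and an *allocation* is an $x\in\mathbf R^{nl}_+$ with $\sum_i x_i=\omega$.

Let $F$ be the class of economies in which $\omega\in\mathbf R^l_{++}$ and, for every $i$:

- **(A1)** $u_i$ is continuous, concave and nondecreasing, and is differentiable on $\mathbf R^l_{++}$.
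- **(A2)** $u_i(\omega)>u_i(0)$, and whenever $u_i(y)>u_i(0)$, adding a positive amount of any good to $y$ strictly raises $u_i$.
- **(A3)** $u_i(x_i)\in[0,1]$ for every allocation $x$.

By (A2), $u_i$ has no maximum. Being concave, it is therefore locally nonsatiated.

The class $E$ of Echenique and Wierman requires positive supply, (A3), and utilities that are $C^1$, concave and strictly monotonic on $\mathbf R^l_+$. Hence $E\subseteq F$.

They also impose a *boundary condition*: every strictly positive bundle is strictly better than every bundle with a zero coordinate. For $l\ge2$, this and continuity give $u_i(e_1)\le u_i(0)$, which conflicts with strict monotonicity. Our proofs make no use of this conflict. The class $F$ accommodates both natural repairs: dropping the boundary condition, or requiring smoothness and strict monotonicity only on $\mathbf R^l_{++}$, as for Cobb–Douglas utilities.

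### 2.3. Approximate Walrasian equilibria

Following Echenique and Wierman, we call $(p,x)$ a *Walrasian ε-equilibrium* if $p\in\mathbf R^l_+$, $x$ is an allocation, and every agent $i$ satisfies

$$u_i(y)>u_i(x_i)\ \Rightarrow\ p\cdot y>p\cdot x_i\qquad\text{for all }y\in\mathbf R^l_+, \tag{1}$$

$$|p\cdot x_i-p\cdot\omega_i|<\varepsilon. \tag{2}$$

### 2.4. Main result

Since $E\subseteq F$, the following contains their Theorem 2.1.

**THEOREM 2.1.** *Given $\varepsilon>0$ and an economy in $F$, one can compute a Walrasian ε-equilibrium with one gradient evaluation and $O(nl)$ arithmetic operations. In particular, for fixed $n$ the time is polynomial in $l$ and $1/\varepsilon$.*

## 3. A PROOF OF THEOREM 2.1

Let $q=Du_1(\omega)$. Concavity and (A2) give $q_s\ge u_1(\omega+e_s)-u_1(\omega)>0$ for every good $s$. Output

$$x_1=\omega,\qquad x_2=\dots=x_n=0,\qquad p=\frac{\varepsilon}{2\,q\cdot\omega}\,q .$$

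Clearly $x$ is an allocation. If $u_1(y)>u_1(\omega)$, concavity gives $q\cdot(y-\omega)\ge u_1(y)-u_1(\omega)>0$, so (1) holds for agent 1. If $i\ne1$ and $u_i(y)>u_i(0)$, then $y\neq0$, so $p\cdot y>0=p\cdot x_i$ and (1) holds for agent $i$. Finally, $p\cdot x_i$ and $p\cdot\omega_i$ both lie between $0$ and $p\cdot\omega=\varepsilon/2$, which gives (2). □

## 4. AN EXTENSION TO NORMALIZED PRICES

The allocation above ignores who owns what, so condition (2) has economic content only once the scale of prices is fixed. Call $(p,x)$ *normalized* if there is $\lambda\in\Delta$ such that, for every $i$,

$$x_i\ \text{ maximizes }\ \lambda_iu_i(y)-p\cdot y\ \text{ over }y\in\mathbf R^l_+. \tag{3}$$

At an interior bundle this says $p=\lambda_iDu_i(x_i)$, which is how the algorithm of Echenique and Wierman sets prices.

In this section we adopt their assumption that concave programs can be solved exactly in time polynomial in the dimension. We apply it both to a program and to its Lagrangian dual, which supplies the multipliers.

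**THEOREM 4.1.** *Given $0<\varepsilon<1$ and an economy in $F$, one can compute endowments $\omega_i'\in\mathbf R^l_+$ with $|\omega_i'-\omega_i|\le\varepsilon\omega$, together with a normalized Walrasian ε-equilibrium of $(\omega'_i,u_i)_{i=1}^n$. The algorithm solves $(O(n/\varepsilon))^{2n}$ concave programs in $O(nl)$ variables. With exact concave maximization, its time is thus polynomial in $l$ and $1/\varepsilon$ for fixed $n$.*

### 4.1. Two classical results

The proof uses the following facts.

*Multipliers* [Rockafellar 1970, Theorems 28.2 and 28.3]. Suppose a concave program has finite value and a feasible point, interior to its domain, at which all inequality constraints are strict. Then there are multipliers, nonnegative on the inequalities, for which the supremum of the Lagrangian over the domain equals that value. Every optimal solution maximizes this Lagrangian and satisfies complementary slackness.

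*Existence of a quasiequilibrium* [Mas-Colell et al. 1995, Proposition 17.BB.2]. Suppose preferences on $\mathbf R^l_+$ are continuous, convex and locally nonsatiated, and endowments are nonnegative. Then there are a nonzero $p^*\ge0$ and $x^*\in\mathbf R^{nl}_+$ such that $\sum_ix_i^*\le\omega$ and

$$u_i(y)>u_i(x_i^*)\ \Rightarrow\ p^*\cdot y\ge p^*\cdot\omega_i .$$

We need the second fact in Negishi's form. Giving any leftover goods to agent 1 preserves the implication, so we may take $x^*$ to be an allocation. By local nonsatiation, the infimum of $p^*\cdot(y-\omega_i)$ over $y\ge0$ with $u_i(y)\ge u_i(x_i^*)$ is nonnegative, and the constraint holds strictly at some interior point. Its multiplier $\lambda_i^*\ge0$ therefore satisfies

$$\lambda_i^*\big(u_i(y)-u_i(x_i^*)\big)\le p^*\cdot(y-\omega_i)\qquad\text{for all }y\in\mathbf R^l_+. \tag{4}$$

Some agent has $p^*\cdot\omega_i>0$, and taking $y=0$ shows that her multiplier is positive. Scaling $p^*$ and $\lambda^*$ together, we may assume $\lambda^*\in\Delta$.

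### 4.2. An algorithm

We guess the equilibrium utility levels $v_i$, and let each agent carry out only a fraction $t_i$ of her trade at a small penalty. The penalty rate will bound the budget errors directly, so no continuity of transfers is needed.

Let $\gamma=1/\lceil 2n/\varepsilon\rceil$, so that $2n\gamma\le\varepsilon$ and $\gamma<1/2$. For $v\in\mathbf R^n$, consider the following program on the domain $r\in\mathbf R$, $t\in[\frac12,1]^n$, $z\in\mathbf R^{nl}_+$:

$$
P(v):\qquad \max\ r-\gamma\sum_i(1-t_i)\qquad\text{s.t.}\quad
\begin{cases}
t_i\big(u_i(z_i/t_i)-v_i\big)\ge r&\text{for all }i,\\
\sum_iz_i=\sum_it_i\omega_i .
\end{cases}
$$

The program is concave, because $t_iu_i(z_i/t_i)$ is the perspective of a concave function. It has an optimum, because the feasible $(t,z)$ form a compact set. It has multipliers, as one sees by taking $t_i=3/4$, $z_i=3\omega/(4n)$ and $r$ very negative.

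We write $x_i=z_i/t_i$, so that the last constraint reads

$$\sum_it_i(x_i-\omega_i)=0. \tag{5}$$

The algorithm has two steps.

1. Solve $P(v)$ for each $v\in\{0,\gamma^2,2\gamma^2,\dots,1\}^n$, stopping when the solution satisfies
$$\gamma\sum_i(1-t_i)\le r\le\gamma^2. \tag{6}$$
2. Output the bundles $x_i$, the multiplier $p$ of constraint (5), and the endowments $\omega_i'=t_i\omega_i+(1-t_i)x_i$.

### 4.3. Two lemmas

The grid has $(\gamma^{-2}+1)^n$ points, so Theorem 4.1 follows from one lemma for each step.

**LEMMA 4.2.** *For some grid point $v$, every optimal solution of $P(v)$ satisfies (6).*

PROOF. By (A3), some grid point has $v_i\le u_i(x_i^*)\le v_i+\gamma^2$ for all $i$. The choice $r=0$, $t=(1,\dots,1)$, $z=x^*$ is then feasible and has value $0$. This gives the first inequality in (6).

For the second, average the utility constraints with weights $\lambda^*$, then use (4) and (5):

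$$r\le\sum_i\lambda_i^*t_i\big(u_i(x_i)-v_i\big)\le\sum_it_i\big(\lambda_i^*\gamma^2+p^*\cdot(x_i-\omega_i)\big)\le\gamma^2. \qquad\square$$

**LEMMA 4.3.** *If an optimal solution of $P(v)$ satisfies (6), the output has the properties claimed in Theorem 4.1.*

PROOF. Let $\lambda_i\ge0$ be the multipliers of the utility constraints. The solution maximizes the Lagrangian

$$\Big(1-\sum_i\lambda_i\Big)r-n\gamma+\sum_it_i\Big[\gamma+\lambda_i\big(u_i(x_i)-v_i\big)-p\cdot(x_i-\omega_i)\Big]$$

over $(r,t,x)\in\mathbf R\times[\frac12,1]^n\times\mathbf R^{nl}_+$. Optimality in $r$ gives $\lambda\in\Delta$, and optimality in $x_i$ gives (3).

*Endowments.* We have $x_i-\omega_i'=t_i(x_i-\omega_i)$, so by (5), $x$ is an allocation of the new economy. By (6), $1-t_i\le\gamma$. Since $0\le x_i\le2z_i\le2\omega$,

$$|\omega_i'-\omega_i|=(1-t_i)|x_i-\omega_i|\le2\gamma\omega\le\varepsilon\omega .$$

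*Budgets.* Since $t_i\ge1-\gamma>1/2$, optimality in $t_i$ makes the $i$th square bracket nonnegative. Multiplying it by $t_i$ and using complementary slackness gives

$$p\cdot(x_i-\omega_i')\le t_i\gamma+\lambda_ir\le\gamma+\gamma^2<2\gamma .$$

The $n$ left-hand sides sum to zero, so each has absolute value less than $2n\gamma\le\varepsilon$. This is (2).

*Utility maximization.* Utilities are nondecreasing and have no maximum, so (3) forces $p\ge0$ and $p\ne0$. As $\sum_it_ix_i\ge\omega/2$, some agent $h$ has $p\cdot x_h>0$. Comparing $x_h$ with $0$ in (3) shows that $\lambda_h>0$ and $u_h(x_h)>u_h(0)$. By (3) and (A2),

$$p_s\ge\lambda_h\big(u_h(x_h+e_s)-u_h(x_h)\big)>0\qquad\text{for every good }s.$$

If $\lambda_i>0$, then (1) is immediate from (3). If $\lambda_i=0$, then (3) forces $x_i=0$, and (1) holds because all prices are positive. □

## 5. A LIMIT ON THE WELFARE WEIGHTS APPROACH

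One might hope for normalized prices and unchanged endowments together. We show that the operations in the algorithm of Echenique and Wierman cannot deliver both within their time bound. Neither proof above depends on this section.

A *query* asks for one of three things: the value of some $u_i$ at a bundle, its gradient at an interior bundle, or an allocation maximizing $\sum_i\lambda_iu_i(x_i)$ for a given $\lambda\in\Delta$. In the last case any maximizer may be returned. Once $n$, $l$ and $\varepsilon$ are fixed, their time bound allows only a constant number of queries.

**PROPOSITION 5.1.** *Let $n=l=2$, $\omega_1=(1,0)$ and $\omega_2=(0,1)$. Consider the economies in $F$ whose utilities are smooth on $\mathbf R^2_{++}$ and satisfy the boundary condition. No deterministic algorithm with a bounded number of queries finds a normalized Walrasian $\frac1{16}$-equilibrium in all of them. The same holds with $p_1+p_2=1$ in place of (3).*

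PROOF. We fix the answers in advance and then build an economy that agrees with them.

*The answers.* Answer value queries for both agents with

$$U(a,b)=\min\{a^{1/2}b^{1/4},\ a^{1/4}b^{1/2}\}.$$

Answer gradient queries for agent $i$ with the gradient $G_i$ of the smaller branch. On the diagonal, let agent 1 at $(s,s)$ and agent 2 at $(1-s,1-s)$ use the first branch if $s\le1/2$, and the second otherwise.

Answer a welfare query with $x_1=(s,s)$ and $x_2=(1-s,1-s)$, where $s=\lambda_1^4/(\lambda_1^4+\lambda_2^4)$. If both weights are positive, then $\lambda_1G_1(x_1)=\lambda_2G_2(x_2)$, so the answer is correct for any concave utilities with these gradients. If one weight is zero, it is correct by monotonicity.

*The economy.* Run the algorithm until it halts or attempts to exceed its query bound. Let the finite set $S$ consist of $(1,1)$ and all interior bundles occurring in the queries, the answers and any output.

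Fix $i$. For $z\in S$, let $A_z(y)=U(z)+G_i(z)\cdot(y-z)$. This affine function has positive slopes, and $A_z(0)=U(z)/4>0$. Each branch of $U$ is strictly concave on $\mathbf R^2_{++}$, so $A_z(z')>U(z')$ for every other $z'\in S$. Let $f_1,\dots,f_m$ be the functions $A_z$ together with $C\sqrt{ab}$, where $C$ is so large that $C\sqrt{ab}>U(a,b)$ on $S$. Define

$$u_i(y)=\mathbb E\,\min_k\big(f_k(y)+\xi_k\big),$$

where the $\xi_k$ are independent and have a smooth symmetric density supported in $[-\eta,\eta]$.

This function is continuous, concave and nondecreasing. On $\mathbf R^2_{++}$ it is smooth and strictly increasing. It equals $f_k$ wherever $f_k$ is below all the other functions by more than $2\eta$. For small $\eta$, it therefore equals $A_z$ near each $z\in S$, vanishes on the axes and is positive elsewhere. In particular, $u_i(1,1)=1$.

The economy thus lies in the stated class and agrees with every answer. So the algorithm has halted, with some output $(p,x)$.

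*The output is wrong.* Suppose that $x$ is an allocation and (1) holds. An agent who holds one good gains from more of the other, so both prices are positive. A nonzero bundle on an axis is worse than a cheaper interior bundle, so each $x_i$ is zero or interior. At an interior $x_i$, condition (1) makes $p$ proportional to $G_i(x_i)$.

If $x_1$ were off the diagonal, both bundles would be interior. One agent would have marginal rate of substitution $2b/a>2$ and the other $b/(2a)<1/2$, which is impossible. Hence $x_1=(s,s)$ for some $s\in[0,1]$, and $p_1/(p_1+p_2)$ equals $2/3$ if $s\le1/2$ and $1/3$ otherwise. It follows that

$$|p\cdot(x_1-\omega_1)|=\Big|s-\frac{p_1}{p_1+p_2}\Big|\,(p_1+p_2)\ge\frac{p_1+p_2}{6}.$$

This violates (2) if $p_1+p_2=1$. If instead (3) holds, choose $i$ with $\lambda_i\ge1/2$. When $x_i=(\sigma,\sigma)$ with $0<\sigma\le1$, we have $p_1+p_2=\frac34\lambda_i\sigma^{-1/4}\ge3/8$. When $x_i=0$, comparison with $(1,1)$ in (3) gives $p_1+p_2\ge1/2$. Either way, the budget error is at least $1/16$. □

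## 6. CONCLUDING REMARKS

The theorem of Echenique and Wierman holds as stated, and it follows from the gradient inequality for concave functions. With prices on Negishi's scale, a grid of utility levels gives the same conclusion for nearby endowments.

We do not claim a polynomial algorithm with both normalized prices and unchanged endowments, which would be more than their theorem states. Proposition 5.1 excludes deterministic algorithms of that kind built from their operations. It does not address randomized algorithms, or exact oracles for arbitrary concave programs.

## REFERENCES

AFRIAT, S. N. 1967. The construction of utility functions from expenditure data. *International Economic Review 8*, 67–77.

ALAEI, S., JALALY, P., AND TARDOS, É. 2017. Computing equilibrium in matching markets. In *Proceedings of EC*. arXiv:1703.10689.

AUBIN, J.-P. 1979. *Mathematical Methods of Game and Economic Theory*. North-Holland.

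CHEN, X., DAI, D., DU, Y., AND TENG, S.-H. 2009. Settling the complexity of Arrow-Debreu equilibria in markets with additively separable utilities. In *Proceedings of FOCS*. 273–282.

CHIAPPORI, P.-A. AND ROCHET, J.-C. 1987. Revealed preferences and differentiable demand. *Econometrica 55*, 687–691.

DEBREU, G. AND SCARF, H. 1963. A limit theorem on the core of an economy. *International Economic Review 4*, 235–246.

DENG, X., PAPADIMITRIOU, C., AND SAFRA, S. 2002. On the complexity of equilibria. In *Proceedings of STOC*. 67–71.

DEVANUR, N. R. AND KANNAN, R. 2008. Market equilibria in polynomial time for fixed number of goods or agents. In *Proceedings of FOCS*. 45–53.

ECHENIQUE, F. AND WIERMAN, A. 2012. Finding a Walrasian equilibrium is easy for a fixed number of agents. In *Proceedings of EC*. Statement numbers refer to the full working paper.

GARG, J., TAO, Y., AND VÉGH, L. A. 2022. Approximating equilibrium under constrained piecewise linear concave utilities with applications to matching markets. In *Proceedings of SODA*.

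MAS-COLELL, A., WHINSTON, M., AND GREEN, J. 1995. *Microeconomic Theory*. Oxford University Press.

NEGISHI, T. 1960. Welfare economics and existence of an equilibrium for a competitive economy. *Metroeconomica 12*, 92–97.

ROCKAFELLAR, R. T. 1970. *Convex Analysis*. Princeton University Press.
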